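\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Herm}{M_N(\C)_{\mathrm{sa}}}
\newcommand{\Pol}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\diag}{diag}

\title{A Lehner-type edge formula for Lipschitz matrix functions\\ of Gaussian variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

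\begin{document}

\maketitle

\begin{abstract}
Let $g$ be a standard Gaussian vector in $\R^n$, and let $F$ map $\R^n$ to the $N\times N$ Hermitian matrices. Suppose that $F$ is $v$-Lipschitz for the Hilbert--Schmidt norm and that $\|\sum_i(\partial_iF)^2\|_{\op}\le\sigma^2$. When $F$ is affine and $v$ is small, the largest eigenvalue of $F(g)$ is known to be close to the free edge computed by Lehner. We prove an edge formula that requires no algebraic structure. Let $\rho_k$ be the maximum of $\E\ip{u(g)}{F(g)u(g)}$ over $\C^N$-valued polynomials $u$ of degree at most $k$ with $\E|u(g)|^2=1$. Then, with a universal constant $C$,
\[
|\E\lmax(F(g))-\rho_k|\le C\bigl(\sigma k^{-1/16}+v\sqrt{k+\log N}\bigr).
\]
So if $\sigma$ is bounded and $v^2\log N\to0$, the edge is determined, to any fixed accuracy, by Hermite coefficients of bounded order. The term $v\sqrt{\log N}$ is necessary. In the same regime we deduce that convergence in distribution implies strong convergence for functions with a suitable symmetry. This applies to Gaussian multi-matrix models with an invariant convex interaction on any vertex-transitive graph of degree $\gg\log N$. The proof transports a top eigenvector along a Gaussian rotation, using quantum channels that nearly conserve energy and erase the incoming noise.
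\end{abstract}

\section{Introduction}

Voiculescu \cite{Voi} showed that free probability describes the limiting eigenvalue distribution of polynomials in independent GUE matrices. Haagerup and Thorbj\o rnsen \cite{HT} proved that it also describes their extreme eigenvalues, a property now called strong convergence. For a linear pencil the free edge is explicit. If $A_0,\ldots,A_n$ are Hermitian matrices and $s_1,\ldots,s_n$ are free semicircular variables, Lehner's formula \cite{Leh}, in the form of \cite[Theorem~1.1]{CY}, says that the top of the spectrum of $A_0\otimes1+\sum_iA_i\otimes s_i$ is
\begin{equation}\label{eq:lehner}
\rho_+=\inf_{Z\succ0}\lmax\Bigl(A_0+Z+\sum_{i=1}^nA_iZ^{-1}A_i\Bigr).
\end{equation}

Collins and Yamagishi \cite{CY} recently bounded the edge of a GUE pencil by $\rho_+$, up to an explicit error, with Gaussian concentration and comparison as their only probabilistic tools. They require positive coefficients, they show that their increment comparison fails for signed ones, and they caution that their result does not yield general strong convergence.

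Arguments based on concentration are attractive because they usually apply to all Lipschitz functions. This suggests the question studied here: is there an edge formula, with the exact leading term, for an arbitrary Lipschitz matrix function of Gaussian variables? Such a function need not have a linearization, a Dyson equation or an evident free model.

Throughout, $N\ge2$, $g$ is a standard Gaussian vector in $\R^n$, and $F:\R^n\to\Herm$ is Lipschitz. Put
\[
\sigma_F=\operatorname*{ess\,sup}_x\Bigl\|\sum_{i=1}^n(\partial_iF(x))^2\Bigr\|_{\op}^{1/2},
\qquad
v_F=\sup_{x\ne y}\frac{\|F(x)-F(y)\|_{\HS}}{|x-y|}.
\]
For affine $F$ these are the parameters of Bandeira, Boedihardjo and van Handel \cite{BBvH}. A normalized GUE matrix has $\sigma_F=1$ and $v_F=N^{-1/2}$. A normalized band matrix of width $W$ has $\sigma_F=1$ and $v_F\asymp W^{-1/2}$. Let $\Pol_k$ be the space of polynomial maps $\R^n\to\C^N$ of degree at most $k$, and define
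\begin{equation}\label{eq:rho}
\rho_k(F)=\max\bigl\{\E\ip{u(g)}{F(g)u(g)}:\ u\in\Pol_k,\ \E|u(g)|^2=1\bigr\}.
\end{equation}
This is the top eigenvalue of a deterministic matrix built from the Hermite coefficients of $F$ of order at most $2k$.

\begin{theorem}[Main theorem]\label{thm:main}
There is a universal constant $C$ such that, for every Lipschitz $F:\R^n\to\Herm$ and every $k\ge1$,
\[
\bigl|\E\lmax(F(g))-\rho_k(F)\bigr|\le C\bigl(\sigma_Fk^{-1/16}+v_F\sqrt{k+\log N}\bigr).
\]
\end{theorem}

The error depends neither on $n$ nor on $\E F(g)$. The left edge is obtained by applying the theorem to $-F$. For a sequence $F_N$ with $\sigma_{F_N}$ bounded and $v_{F_N}^2\log N\to0$, we get
\[
\lim_{k\to\infty}\limsup_{N\to\infty}\bigl|\E\lmax(F_N(g))-\rho_k(F_N)\bigr|=0.
\]
The condition on $v_{F_N}$ cannot be weakened (Example~\ref{ex:diag}). The exponent $1/16$ has not been optimized.

The order of the two limits is what matters. The moment method tests a matrix against vectors whose degree grows with $\log N$, whereas here the degree depends only on the accuracy. Symmetry can prevent polynomials of bounded degree from concentrating on a few eigenvectors, and in that case the theorem excludes outliers.

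To state this, call a \emph{symmetry} a compact group with a unitary representation $\pi$ on $\C^N$ and an orthogonal representation $\varrho$ on $\R^n$. We say that $F$ is \emph{covariant} if
\[
F(\varrho(\kappa)x)=\pi(\kappa)F(x)\pi(\kappa)^*
\]
for all $x$ and all group elements $\kappa$. The group acts on $\Pol_k$ by $(\kappa u)(x)=\pi(\kappa)u(\varrho(\kappa)^{-1}x)$. Let $m_k$ be the smallest dimension of a nonzero invariant subspace of $\Pol_k$. Write $\tr=N^{-1}\Tr$.

\begin{theorem}[Bound from symmetry]\label{thm:sym}
If $F$ is Lipschitz and covariant, then for all $k\ge1$ and $p\ge2$,
\[
\E\|F(g)\|_{\op}\le\Bigl(\frac{16^{k+2}N}{m_k}\,\E\tr|F(g)|^p\Bigr)^{1/p}
+C\bigl(\sigma_Fk^{-1/16}+v_F\sqrt{k+\log N}\bigr).
\]
\end{theorem}

We call a symmetry \emph{delocalizing} if $m_k\ge N/(2k+1)$ for all $k$. When the Gaussian variables are the entries of matrices, conjugation by the clock and shift matrices is delocalizing. So is conjugation by diagonal signs together with any transitive group of permutations (Lemma~\ref{lem:groups}).

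\begin{corollary}[Strong convergence]\label{cor:strong}
Fix $r$. For each $N$, let $X^N=(F_{N,1}(g),\ldots,F_{N,r}(g))$, where the $F_{N,a}$ are Lipschitz and covariant for a common delocalizing symmetry. Assume that $\sup_N\sigma_{F_{N,a}}<\infty$ and $v_{F_{N,a}}^2\log N\to0$ for each $a$. Let $\xi$ be a self-adjoint $r$-tuple in a $C^*$-algebra with a faithful tracial state $\tau$. If $\tr P(X^N)\to\tau(P(\xi))$ in probability for every noncommutative polynomial $P$, then
\[
\|P(X^N)\|_{\op}\to\|P(\xi)\|\qquad\text{in probability for every }P.
\]
\end{corollary}

\begin{corollary}[Convex matrix models on graphs]\label{cor:graph}
Fix $r$, and consider vertex-transitive simple graphs with $N$ vertices and degree $W$, where $W/\log N\to\infty$. Let $X^N$ be an $r$-tuple of real symmetric matrices supported on the edges, with density proportional to
\[
\exp\Bigl(-\frac W4\sum_{a=1}^r\Tr X_a^2-V_N(X)\Bigr).
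\]
Assume that $V_N$ is convex, takes values in $\R\cup\{+\infty\}$, and is finite on a nonempty open set. Assume also that it is invariant under simultaneous conjugation by diagonal sign matrices and by graph automorphisms. If $X^N$ converges in distribution as in Corollary~\ref{cor:strong}, then it converges strongly.
\end{corollary}

No smoothness of $V_N$ is required, and no bound on its size. Convergence in distribution is a hypothesis here, and we do not identify the limit.

The main ingredient in Theorem~\ref{thm:main} is the following. After adding an auxiliary space, an approximate top eigenvector can be chosen with a dimension-free gradient. No spectral gap is assumed.

\begin{proposition}[Smooth approximate eigenvector]\label{prop:vector}
For every Lipschitz $F$ and every integer $K\ge2$, there are a finite-dimensional Hilbert space $\mathcal K$ and a smooth map $\psi:\R^n\to\C^N\otimes\mathcal K$ such that
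\[
|\psi|=1,\qquad|\nabla\psi|:=\Bigl(\sum_i|\partial_i\psi|^2\Bigr)^{1/2}\le9K^{7/2}
\]
everywhere, and
\[
\E\ip{\psi(g)}{(F(g)\otimes I)\psi(g)}\ge\E\lmax(F(g))-C\bigl(\sigma_FK^{-1/2}+v_F\sqrt{\log N}\bigr).
\]
\end{proposition}

There are three relevant lines of earlier work. The first concerns affine $F$. Here the edge is within $Cv_F^{1/2}\sigma_F^{1/2}(\log N)^{3/4}$ of $\rho_+$, by the intrinsic freeness theory of \cite{BBvH,BCSvH}. That theory extends to sums of independent matrices \cite{BvH}, and a Fock space approach to it is developed in \cite{BKNPW}. Stojnic \cite{Sto} treats signed Kronecker models by Gaussian comparison. We show that $\rho_k\le\rho_++2v_F\sqrt k$ for affine $F$ (Proposition~\ref{prop:affine}). Theorem~\ref{thm:main} therefore gives Lehner's leading constant for coefficients of any sign, but we claim no novelty in the affine case.

The second line concerns nonlinear $F$. Matrix Efron--Stein and semigroup inequalities \cite{PMT,HuT} bound $\|F(g)-\E F(g)\|_{\op}$ at the scale $\sigma_F\sqrt{\log N}$. The chaos inequalities of \cite{BLNvH} can remove the logarithm for polynomials, with constants that depend on the degree. These results give orders of magnitude and do not locate the edge.

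The third line is strong convergence for convex matrix models. Guionnet and Shlyakhtenko \cite{GS} proved it for a class of polynomial potentials. Jekel, Nikitopoulos and Parraud \cite{JNP} proved it for smooth potentials whose second derivatives are close to those of the Gaussian one. Their models are unitarily invariant, which corresponds to $v_F\asymp N^{-1/2}$. Corollaries~\ref{cor:strong} and~\ref{cor:graph} reach $v_F=o((\log N)^{-1/2})$.

Our proof borrows several devices. The Gaussian rotation is that of Maurey and Pisier \cite{Pis}. Following an eigenvector by evolutions of random duration comes from quantum computing \cite{BKS}, and time-averaged jump operators go back to Davies \cite{Dav}. The principle that a small $v_F$ suppresses crossing terms is due to \cite{BBvH}, after Tropp \cite{Tro2}.

Section~\ref{sec:setup} collects notation and Gaussian estimates, and Section~\ref{sec:var} treats the quantities $\rho_k$. Section~\ref{sec:channel} constructs the channel used in one step of the transport. Section~\ref{sec:transport} proves Proposition~\ref{prop:vector} and Theorem~\ref{thm:main}. Section~\ref{sec:sym} proves the results that use symmetry, and Section~\ref{sec:fail} shows what fails under weaker hypotheses.

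\section{Setup and preliminaries}\label{sec:setup}

The letter $C$ denotes a universal constant that may change between occurrences. For a tuple $A=(A_1,\ldots,A_n)$ of matrices of a common, possibly rectangular, size, put
\[
\sigma(A)^2=\max\Bigl\{\Bigl\|\sum_iA_i^*A_i\Bigr\|_{\op},\Bigl\|\sum_iA_iA_i^*\Bigr\|_{\op}\Bigr\},
\qquad
v(A)=\sup_{h\in\C^n,\,|h|=1}\Bigl\|\sum_ih_iA_i\Bigr\|_{\HS}.
\]
Both are norms, and both are unchanged when every $A_i$ is replaced by its adjoint. They satisfy
\begin{equation}\label{eq:ideal}
\sigma(LAR)\le\|L\|_{\op}\,\sigma(A)\,\|R\|_{\op},\qquad v(LAR)\le\|L\|_{\op}\,v(A)\,\|R\|_{\op},
\end{equation}
where $LAR=(LA_iR)_i$. Also $\sigma(A\otimes I)=\sigma(A)$.

We write $\mathbf A$ for the block column with blocks $A_1,\ldots,A_n$. If the $A_i$ are Hermitian, then $\sigma(A)=\|\mathbf A\|_{\op}$, and $v(A)^2$ is the norm of the real Gram matrix $(\Tr A_iA_j)$. Thus $\sigma_F$ and $v_F$ are the essential suprema of $\sigma(\nabla F)$ and $v(\nabla F)$, where $\nabla F=(\partial_iF)_i$. Convolution with a smooth compactly supported probability density increases neither of them, and such convolutions approximate $F$ uniformly.

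For functions with values in a Hilbert space, put $(u,w)=\E\ip{u(g)}{w(g)}$ and $\|u\|_2^2=(u,u)$. The adjoint of $\partial_i$ is $\partial_i^*=x_i-\partial_i$, and $\partial_j\partial_i^*=\delta_{ij}+\partial_i^*\partial_j$. If $u=\sum_du_d$ is the Hermite decomposition by degree, then $\|\nabla u\|_2^2=\sum_dd\|u_d\|_2^2$.

\begin{lemma}[Creation operators]\label{lem:create}
For $A_1,\ldots,A_n\in M_N(\C)$ and $u\in\Pol_k$,
\[
\Bigl\|\sum_iA_i\partial_i^*u\Bigr\|_2^2\le\sum_i\|A_iu\|_2^2+k\,v(A)^2\|u\|_2^2.
\]
\end{lemma}

\begin{proof}
By the commutation relation, the left side equals $\sum_i\|A_iu\|_2^2+\sum_{i,j}(A_i\partial_ju,A_j\partial_iu)$. Given $w_1,\ldots,w_n\in\C^N$, set $\Xi_{abc}=\sum_i\overline{(A_i)_{ab}}\,(w_i)_c$. Then
\[
\Bigl|\sum_{i,j}\ip{A_iw_j}{A_jw_i}\Bigr|=\Bigl|\sum_{a,b,c}\Xi_{abc}\overline{\Xi_{acb}}\Bigr|\le\sum_{a,b,c}|\Xi_{abc}|^2\le v(A)^2\sum_i|w_i|^2.
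\]
Take $w_i=\partial_iu(g)$ and use $\|\nabla u\|_2^2\le k\|u\|_2^2$.
\end{proof}

With $(\log N)^{3/2}$ in place of $\sqrt{\log N}$, the square case of the next lemma follows from \cite{BBvH}. We include a short proof in the Fock space spirit of \cite{BKNPW}.

\begin{lemma}[Linear estimate]\label{lem:linear}
If $A_1,\ldots,A_n$ have $N$ columns and any common number of rows, then
\[
\E\Bigl\|\sum_ig_iA_i\Bigr\|_{\op}\le C\bigl(\sigma(A)+v(A)\sqrt{\log N}\bigr).
\]
\end{lemma}

\begin{proof}
The Hermitian dilations $\widehat A_i=\left(\begin{smallmatrix}0&A_i^*\\A_i&0\end{smallmatrix}\right)$ satisfy $\sigma(\widehat A)=\sigma(A)$ and $v(\widehat A)\le\sqrt2\,v(A)$. Multiplication by $X=\sum_ix_i\widehat A_i$ is the operator $a+a^*$, where $a=\sum_i\widehat A_i\partial_i$. Let $p=\lceil\log N\rceil$ and $\beta^2=\sigma(A)^2+2p\,v(A)^2$.

For $u$ of degree at most $p$, Lemma~\ref{lem:create} gives $\|a^*u\|_2\le\beta\|u\|_2$. Since $\|au\|_2^2=(u,a^*au)$, also $\|au\|_2\le\beta\|u\|_2$. Hence $\|X^pe\|_2\le(2\beta)^p$ for every constant unit vector $e$. Summing the squares over the first $N$ basis vectors gives $\E\Tr(Y^*Y)^p\le N(2\beta)^{2p}$ for $Y=\sum_ig_iA_i$. Take the $2p$th root.
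\end{proof}

We also use the noncommutative Khintchine inequality \cite[Theorem~4.1.1]{Tro}: for Hermitian $N\times N$ matrices,
\begin{equation}\label{eq:nck}
\E\Bigl\|\sum_ig_iA_i\Bigr\|_{\op}\le\sigma(A)\sqrt{2\log(2N)}.
\end{equation}

\begin{lemma}[Deviation from the mean]\label{lem:MP}
Let $G$ be a smooth Lipschitz function on $\R^n$ whose values are matrices with $N$ columns. Then
\[
\E\|G(g)-\E G(g)\|_{\op}\le C\,\E\bigl[\sigma(\nabla G(g))+v(\nabla G(g))\sqrt{\log N}\bigr].
\]
\end{lemma}

\begin{proof}
The Maurey--Pisier inequality \cite[Theorem~2.2]{Pis} bounds the left side by $\frac\pi2\E\|\sum_ig_i'\partial_iG(g)\|_{\op}$, where $g'$ is an independent copy of $g$. Apply Lemma~\ref{lem:linear} conditionally on $g$.
\end{proof}

\begin{lemma}[Tilting]\label{lem:tilt}
Let $h:\R^n\to\R$ be $v$-Lipschitz. Let $u$ be a smooth vector-valued function such that $u$ and $\nabla u$ grow at most polynomially. Then
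\[
\E\bigl[h(g)|u(g)|^2\bigr]\le\E h(g)\,\|u\|_2^2+2v\|u\|_2\|\nabla u\|_2.
\]
\end{lemma}

\begin{proof}
Use the Gaussian covariance identity
\[
\operatorname{Cov}(h(g),\varphi(g))=\int_0^1\E\ip{\nabla h(g)}{\nabla\varphi(tg+\sqrt{1-t^2}\,g')}\,dt
\]
with $\varphi=|u|^2$, and note that $|\nabla\varphi|\le2|u||\nabla u|$.
\end{proof}

\section{Variational formulas over polynomials}\label{sec:var}

This section relates $\rho_k$ to Lehner's formula and proves the easy half of Theorem~\ref{thm:main}. It also shows that a function with a bounded gradient can be used as a test function in \eqref{eq:rho}, at a small cost.

\begin{proposition}[The affine case]\label{prop:affine}
If $F(x)=A_0+\sum_ix_iA_i$, then $\rho_k(F)\le\rho_++2v_F\sqrt k$.
\end{proposition}

\begin{proof}
Let $u\in\Pol_k$ have $\|u\|_2=1$, and let $Z\succ0$. By Lemma~\ref{lem:create} for the tuple $Z^{-1/2}A$,
\begin{align*}
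(u,Fu)&=(u,A_0u)+2\Rea\Bigl(Z^{1/2}u,\sum_iZ^{-1/2}A_i\partial_i^*u\Bigr)\\
&\le\lmax\Bigl(A_0+Z+\sum_iA_iZ^{-1}A_i\Bigr)+kv_F^2\|Z^{-1}\|_{\op}.
\end{align*}
Replace $Z$ by $Z+v_F\sqrt k\,I$, whose inverse is at most $Z^{-1}$, and take the infimum in \eqref{eq:lehner}.
\end{proof}

\begin{proposition}[Lower estimate]\label{prop:lower}
For every Lipschitz $F$, we have $\rho_k(F)\le\E\lmax(F(g))+2v_F\sqrt k$.
\end{proposition}

\begin{proof}
The function $h=\lmax(F)$ is $v_F$-Lipschitz, and $\ip u{Fu}\le h|u|^2$. Apply Lemma~\ref{lem:tilt}.
\end{proof}

From now on, a matrix acting on $\C^N\otimes\mathcal K$ is understood to act on the first factor.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\mathcal K$ be finite-dimensional, and let $\psi:\R^n\to\C^N\otimes\mathcal K$ be smooth, with $|\psi|=1$ and $|\nabla\psi|\le L$. Then, for $k\ge1$,
\[
(\psi,F\psi)\le\rho_k(F)+\frac{CL}{\sqrt k}\bigl(\sigma_F+v_F\sqrt{\log N}\bigr)+2v_FL.
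\]
\end{lemma}

\begin{proof}
Write $\psi=\psi'+\psi''$, where $\psi'$ is the part of Hermite degree at most $k$. Then $\|\psi''\|_2\le\min\{1,L/\sqrt k\}$ and $\|\nabla\psi''\|_2\le L$. Put $\bar F=\E F(g)$ and $F^\circ=F-\bar F$. A constant matrix preserves Hermite degree, so
\[
(\psi,F\psi)=(\psi',F\psi')+(\psi'',\bar F\psi'')+2\Rea(\psi'',F^\circ\psi)-(\psi'',F^\circ\psi'').
\]
Expanding in a basis of $\mathcal K$ shows that the first term is at most $\rho_k\|\psi'\|_2^2$. The second is at most $\rho_k\|\psi''\|_2^2$, because $\lmax(\bar F)=\rho_0\le\rho_k$. Their sum is at most $\rho_k$.

The function $h=\|F^\circ\|_{\op}$ is $v_F$-Lipschitz. By the Gaussian Poincar\'e inequality and Lemma~\ref{lem:MP}, applied to smooth approximations of $F$,
\[
\|h\|_2\le\E h(g)+v_F\le C\bigl(\sigma_F+v_F\sqrt{\log N}\bigr).
\]
Since $|\psi|=1$, the third term is at most $2\|h\|_2\|\psi''\|_2$. By Lemma~\ref{lem:tilt}, the fourth is at most $\|h\|_2\|\psi''\|_2+2v_FL$ in absolute value.
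\end{proof}

\section{A channel that conserves energy and erases noise}\label{sec:channel}

Given a Hermitian matrix $H$ and a Gaussian matrix $\sum_ig_iA_i$, we construct a unital completely positive map that almost fixes $H$ and almost annihilates $\sum_ig_iA_i$. The map is built from $H$ and the $A_i$, and does not depend on $g$. We need two deterministic lemmas.

\begin{lemma}[Crossing estimate]\label{lem:cross}
Let $A$ be a Hermitian tuple and let $\eta(B)=\sum_iA_iBA_i$. Then
\[
\sum_l\eta(A_l)^2\preceq v(A)^4\sum_iA_i^2.
\]
\end{lemma}

\begin{proof}
Let $u\in\C^N$ and let $(e_a)$ be the standard basis. We have $e_a^*\eta(A_l)u=\Tr(A_l\,\eta(ue_a^*))$. By duality, $\sum_l|\Tr(A_lB)|^2\le v(A)^2\|B\|_{\HS}^2$ for every matrix $B$. Therefore
\[
\sum_l|\eta(A_l)u|^2\le v(A)^2\sum_a\|\eta(ue_a^*)\|_{\HS}^2
=v(A)^2\sum_{i,j}\ip{A_iu}{A_ju}\Tr(A_iA_j).
\]
The Gram matrix $(\Tr A_iA_j)$ has norm $v(A)^2$, so the last sum is at most $v(A)^2\sum_i|A_iu|^2$.
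\end{proof}

\begin{lemma}[Derivative of the polar part]\label{lem:polar}
Let $Q$ be a rectangular matrix with $Q^*Q\succeq z^2I$, where $z>0$. Let $DJ$ be the derivative at $Q$ of the map $J(Q)=Q(Q^*Q)^{-1/2}$. For every tuple $B$ of matrices of the size of $Q$,
\[
\sigma\bigl((DJ[B_i])_i\bigr)\le2\sigma(B)/z.
\]
\end{lemma}

\begin{proof}
Put $G_t=(Q^*Q+t^2)^{-1}$, so that $J(Q)=\frac2\pi\int_0^\infty QG_t\,dt$. Differentiating gives
\[
DJ[B_i]=\frac2\pi\int_0^\infty\bigl[(I-QG_tQ^*)B_iG_t-QG_tB_i^*QG_t\bigr]\,dt.
\]
Here $\|I-QG_tQ^*\|_{\op}\le1$ and $\|QG_t\|_{\op}^2\le\|G_t\|_{\op}\le(z^2+t^2)^{-1}$. Apply \eqref{eq:ideal} and integrate.
\end{proof}

\begin{proposition}[One-step channel]\label{prop:channel}
Let $H,A_1,\ldots,A_n:\R^n\to\Herm$ be smooth, and suppose that everywhere
\[
\sigma(\nabla H)\le\sigma,\qquad\sigma(A)\le\sigma,\qquad v(A)\le v,\qquad\sigma(\nabla\mathbf A)\le\Lambda.
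\]
Let $S,z>0$ with $z\ge v$. There are isometries $V_s(x):\C^N\to\C^N\otimes\C^{n+1}$, smooth in $(s,x)\in[0,S]\times\R^n$, such that the maps
\[
\Phi_x(B)=\frac1S\int_0^SV_s(x)^*BV_s(x)\,ds
\]
have the following properties for every $x$ and $s$:
\begin{align}
\|\Phi_x(H(x))-H(x)\|_{\op}&\le\frac{4\sigma}{Sz},\label{eq:energy}\\
\E\Bigl\|\Phi_x\Bigl(\sum_ig_iA_i(x)\Bigr)\Bigr\|_{\op}&\le C\bigl(z+v\sqrt{\log N}\bigr),\label{eq:noise}\\
\sigma(\nabla V_s(x))&\le S\sigma+\frac2z(2S\sigma^2+\Lambda).\label{eq:smooth}
\end{align}
\end{proposition}

\begin{proof}
We suppress the variable $x$. For a matrix $B$, let
\[
\widetilde B=\frac1S\int_0^Se^{-\ii sH}Be^{\ii sH}\,ds.
\]
By \eqref{eq:ideal}, $\sigma(\widetilde A)\le\sigma$ and $v(\widetilde A)\le v$. Let $Q$ be the block column with blocks $zI,\widetilde A_1,\ldots,\widetilde A_n$, and put
\[
D=\sum_i\widetilde A_i^2,\qquad R=(z^2+D)^{-1/2},\qquad J=QR,\qquad V_s=e^{\ii sH}J.
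\]
Then $Q^*Q=z^2+D$, so $J$ is the polar part of $Q$ and $V_s$ is an isometry. With $\eta(B)=\sum_i\widetilde A_iB\widetilde A_i$,
\begin{equation}\label{eq:Phi}
\Phi(B)=J^*\widetilde BJ=z^2R\widetilde BR+R\,\eta(\widetilde B)R.
\end{equation}

We first prove \eqref{eq:energy}. Since $\widetilde H=H$, we have $\Phi(H)-H=J^*(HJ-JH)$. The polar part of $e^{\ii tH}Qe^{-\ii tH}$ is $e^{\ii tH}Je^{-\ii tH}$. Differentiate at $t=0$ and apply Lemma~\ref{lem:polar} to a single matrix. This gives
\[
\|HJ-JH\|_{\op}\le\frac2z\|HQ-QH\|_{\op}.
\]
The first block of $HQ-QH$ is zero, and the others are
\[
[H,\widetilde A_i]=\frac{\ii}S\bigl(e^{-\ii SH}A_ie^{\ii SH}-A_i\bigr).
\]
Hence $\|HQ-QH\|_{\op}\le2\sigma/S$, which proves \eqref{eq:energy}.

For \eqref{eq:noise}, use \eqref{eq:Phi} to write $\Phi(A_l)=M_l+M_l'$, where $M_l=z^2R\widetilde A_lR$ and $M_l'=R\,\eta(\widetilde A_l)R$. We have $z^2R^2\preceq I$ and $RDR\preceq I$. Therefore $v(M)\le v$ and
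\[
\sum_lM_l^2\preceq z^2RDR\preceq z^2I.
\]
By Lemma~\ref{lem:cross} and the assumption $z\ge v$,
\[
\sum_l(M_l')^2\preceq z^{-2}R\Bigl(\sum_l\eta(\widetilde A_l)^2\Bigr)R\preceq\frac{v^4}{z^2}RDR\preceq v^2I.
\]
Apply Lemma~\ref{lem:linear} to $M$ and \eqref{eq:nck} to $M'$.

Finally, Duhamel's formula and \eqref{eq:ideal} give $\sigma(\nabla e^{\pm\ii sH})\le S\sigma$ for $0\le s\le S$. The nonconstant part of $Q$ is the average of $e^{-\ii sH}\mathbf Ae^{\ii sH}$, and $\|\mathbf A\|_{\op}\le\sigma$. So the Leibniz rule gives $\sigma(\nabla Q)\le2S\sigma^2+\Lambda$. Now \eqref{eq:smooth} follows from Lemma~\ref{lem:polar} and the Leibniz rule for $e^{\ii sH}J$.
\end{proof}

\section{Transport of the top eigenvector and proof of the main theorem}\label{sec:transport}

We start from a top eigenvector at an independent Gaussian point $y$, and rotate $y$ into $x$ in $K$ steps. Each step changes the matrix by a term of order $1/K$, so an uncorrected state could lose energy of order one. Applying the channel before each step removes most of this loss. The initial eigenvector may depend very irregularly on $y$, but only derivatives in $x$ will be taken.

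\begin{proof}[Proof of Proposition~\ref{prop:vector}]
Write $\sigma=\sigma_F$, $v=v_F$ and $\delta=v\sqrt{\log N}$. The case $\sigma=0$ is trivial. Otherwise, after a convolution that changes $F$ by at most $\sigma/\sqrt K$ uniformly, we may assume that $F$ is smooth with bounded derivatives of all positive orders.

\medskip\noindent\emph{Step 1: smoothing.}
Put $\theta=\pi/(2K)$ and $c=\cos\theta$. Define $Tf(x)=\E f(cx+\sin\theta\,g)$, so that
\[
T^rf(x)=\E f(c^rx+b_rg),\qquad b_r=\sqrt{1-c^{2r}}.
\]
We have $1-\theta^2\le c^2\le e^{-\theta^2}$. Also $1-e^{-t}\ge t/4$ for $0\le t\le3$. Hence
\begin{equation}\label{eq:b}
\tfrac12\theta\sqrt r\le b_r\le\theta\sqrt r\qquad(1\le r\le K).
\end{equation}
Let $\mathbf G$ be the block column with blocks $\partial_iF$, so that $\|\mathbf G\|_{\op}\le\sigma$. We claim that
\begin{equation}\label{eq:second}
\sigma(\nabla T^r\mathbf G)\le\frac{2\sigma}{\theta\sqrt r},\qquad
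v(\nabla T^r\mathbf G)\le\frac{2v}{\theta\sqrt r}\qquad(1\le r\le K).
\end{equation}
Gaussian integration by parts gives
\[
\partial_lT^r\mathbf G(x)=\frac{c^r}{b_r}\E\bigl[g_l\,\mathbf G(c^rx+b_rg)\bigr].
\]
The $g_l$ are orthonormal. The first bound thus follows from \eqref{eq:b} and Bessel's inequality, applied to $\mathbf Gu$ and $\mathbf G^*w$ for fixed vectors $u$ and $w$. For the second, let $h\in\C^n$ be a unit vector and put $\partial_h=\sum_lh_l\partial_l$. By symmetry of second derivatives, the $i$th block of $\partial_hT^r\mathbf G(x)$ is
\[
\partial_iT^r\partial_hF(x)=\frac{c^r}{b_r}\E\bigl[g_i\,(\partial_hF)(c^rx+b_rg)\bigr].
\]
Since $\|\partial_hF\|_{\HS}\le v$, Bessel's inequality gives $\|\partial_hT^r\mathbf G\|_{\HS}\le v/b_r$. This proves \eqref{eq:second}.

For $0\le j\le K$, let $F_j=T^{K-j}F$. Its derivatives form the column $\mathbf G_j=c^{K-j}T^{K-j}\mathbf G$. For $j<K$, let $A^j_i=T\partial_iF_{j+1}$, so that
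\[
\mathbf A^j=T\mathbf G_{j+1}=c^{K-j-1}T^{K-j}\mathbf G.
\]
The tuples $\nabla F_j$ and $A^j$ are averages of $\nabla F$ multiplied by a factor at most one. Hence their $\sigma$-norms are at most $\sigma$ and their $v$-norms are at most $v$. By \eqref{eq:second}, $\sigma(\nabla\mathbf A^j)\le2\sigma/\theta\le2K^2\sigma$.

\medskip\noindent\emph{Step 2: increments along the rotation.}
Let $x$ and $y$ be independent standard Gaussian vectors. Set
\[
x_j=\cos(j\theta)\,y+\sin(j\theta)\,x,\qquad y_j=-\sin(j\theta)\,y+\cos(j\theta)\,x.
\]
Then $x_0=y$, $x_K=x$ and $x_{j+1}=cx_j+\sin\theta\,y_j$. For each $j$, the vectors $x_j$ and $y_j$ are independent and standard. Define the remainder $E_j$ by
\begin{equation}\label{eq:increment}
F_{j+1}(x_{j+1})=F_j(x_j)+\sin\theta\sum_i(y_j)_iA_i^j(x_j)+E_j.
\end{equation}
Condition on $x_j$ and regard $E_j$ as a function of $y_j$. It has mean zero, since $F_j=TF_{j+1}$. Its gradient is the Hermitian tuple $\sin\theta\,(\nabla F_{j+1}(x_{j+1})-A^j(x_j))$. Lemma~\ref{lem:MP} gives
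\[
\E\|E_j\|_{\op}\le C\theta\Bigl(\E\|\mathbf G_{j+1}(x_{j+1})-\mathbf A^j(x_j)\|_{\op}+\delta\Bigr).
\]
For $j=K-1$ the expectation on the right is at most $2\sigma$. For $j<K-1$, the matrix inside it has $N$ columns and is again a centered function of $y_j$, with gradient $\sin\theta\,\nabla\mathbf G_{j+1}(x_{j+1})$. By Lemma~\ref{lem:MP} and \eqref{eq:second}, its expected norm is at most $C(\sigma+\delta)/\sqrt{K-j-1}$. Summing over $j$, we obtain
\begin{equation}\label{eq:remainder}
\sum_{j<K}\E\|E_j\|_{\op}\le C(\sigma K^{-1/2}+\delta).
\end{equation}
Similarly, $F_0(y)$ is the conditional mean of $F(c^Ky+b_Kg)$ given $y$, and $c^Ky+b_Kg$ is standard. By Lemma~\ref{lem:MP} and \eqref{eq:b},
\begin{equation}\label{eq:start}
\E\lmax(F_0(y))\ge\E\lmax(F(g))-CK^{-1/2}(\sigma+\delta).
\end{equation}

\medskip\noindent\emph{Step 3: the energy of the transported vector.}
For each $j<K$, apply Proposition~\ref{prop:channel} with
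\[
H=F_j,\qquad A=A^j,\qquad\Lambda=2K^2\sigma,\qquad S=K^2/\sigma,\qquad z=\max\{v,\sigma K^{-1/2}\}.
\]
Denote the resulting isometries and maps by $V_s^j$ and $\Phi^j$. Let $s_0,\ldots,s_{K-1}$ be independent and uniform on $[0,S]$, and independent of $(x,y)$. Let $\psi_0$ be a unit top eigenvector of $F_0(y)$, chosen measurably. Define
\[
\psi_{j+1}=V_{s_j}^j(x_j)\,\psi_j\in\C^N\otimes(\C^{n+1})^{\otimes(j+1)},
\]
where the isometry leaves the earlier auxiliary factors untouched. Each $\psi_j$ is a unit vector.

Put $e_j=\E\ip{\psi_j}{F_j(x_j)\psi_j}$. Averaging over $s_j$ first gives
\[
e_{j+1}=\E\ip{\psi_j}{\Phi_{x_j}^j(F_{j+1}(x_{j+1}))\psi_j}.
\]
Insert \eqref{eq:increment}. As $\Phi_{x_j}^j$ is a contraction for the operator norm,
\[
e_j-e_{j+1}\le\E\|\Phi_{x_j}^j(F_j(x_j))-F_j(x_j)\|_{\op}
+\theta\,\E\Bigl\|\Phi_{x_j}^j\Bigl(\sum_i(y_j)_iA_i^j(x_j)\Bigr)\Bigr\|_{\op}+\E\|E_j\|_{\op}.
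\]
The vector $\psi_j$ is correlated with $y_j$, but it does not appear on the right. By \eqref{eq:energy}, the first term is at most $4\sigma K^{-3/2}$. Since $y_j$ is independent of $x_j$, \eqref{eq:noise} bounds the second by $C\theta(\sigma K^{-1/2}+\delta)$. Summing over $j$ and using \eqref{eq:remainder} and \eqref{eq:start}, we get
\[
\E\ip{\psi_K}{F(x)\psi_K}=e_K\ge\E\lmax(F(g))-C(\sigma K^{-1/2}+\delta).
\]

\medskip\noindent\emph{Step 4: the gradient.}
Fix a value of $(y,s_0,\ldots,s_{K-1})$ for which the expectation of $\ip{\psi_K}{F(x)\psi_K}$ over $x$ is at least $e_K$. Let $\psi$ be $\psi_K$, viewed as a function of $x$. The vector $\psi_0$ is now constant, and the derivative of $x_j$ with respect to $x$ is $\sin(j\theta)I$. By \eqref{eq:smooth},
\[
\sigma(\nabla V_s^j)\le K^2+8K^{5/2}\le9K^{5/2}.
\]
The Leibniz rule gives $|\nabla\psi_{j+1}|\le|\nabla\psi_j|+9K^{5/2}$. Hence $|\nabla\psi|\le9K^{7/2}$.
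\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
One direction is Proposition~\ref{prop:lower}. For the other, apply Proposition~\ref{prop:vector} with $K=\lceil k^{1/8}\rceil+1$. It yields a map $\psi$ with $|\nabla\psi|\le Ck^{7/16}$ and
\[
\E\lmax(F(g))\le(\psi,F\psi)+C\bigl(\sigma_Fk^{-1/16}+v_F\sqrt{\log N}\bigr).
\]
By Lemma~\ref{lem:trunc},
\[
(\psi,F\psi)\le\rho_k(F)+Ck^{-1/16}\bigl(\sigma_F+v_F\sqrt{\log N}\bigr)+Cv_Fk^{7/16}.\qedhere
\]
\end{proof}

\begin{remark}[Functional calculus]\label{rem:calc}
Let $f:\R\to\R$ be smooth with $f'$ compactly supported, and write $f'(t)=\int\phi(\omega)e^{\ii t\omega}\,d\omega$. Duhamel's formula gives
\[
\partial_if(F)=\int\phi(\omega)\int_0^1e^{\ii s\omega F}\,\partial_iF\,e^{\ii(1-s)\omega F}\,ds\,d\omega.
\]
By \eqref{eq:ideal}, $\sigma_{f(F)}\le\|\phi\|_{L^1}\sigma_F$ and $v_{f(F)}\le\|\phi\|_{L^1}v_F$. Taking for $f$ a bump function, we see that Theorem~\ref{thm:main} also detects eigenvalues in interior gaps of the spectrum.
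\end{remark}

\section{Bounds from symmetry}\label{sec:sym}

We now show that the optimizers in \eqref{eq:rho} are spread over many directions of $\C^N$ when $m_k$ is large. We begin with two families of examples.

\begin{lemma}[Delocalizing symmetries]\label{lem:groups}
The following symmetries are delocalizing. In each case $\pi$ is the defining representation.
\begin{enumerate}
\item[(a)] The group is generated by the clock matrix $\diag(e^{2\pi\ii a/N})_a$ and the cyclic shift, and $\varrho$ is any representation that is trivial on scalar matrices.
\item[(b)] The group is generated by the diagonal sign matrices and a transitive group of permutation matrices. It acts by conjugation on an invariant subspace of $(\Herm)^r$, identified isometrically with $\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The group commutator of the two generators is a primitive $N$th root of unity $\zeta$, and it acts on $\Pol_k$ as multiplication by $\zeta$. On an invariant subspace of dimension $m$, taking determinants gives $\zeta^m=1$. So $N$ divides $m$.

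(b) The space $\Pol_k$ is spanned by products of a basis vector of $\C^N$ with a monomial of degree at most $k$ in the matrix entries. The matrix $\diag(\varepsilon)$ multiplies such a product by $\prod_{a\in I}\varepsilon_a$, where $|I|$ is odd and at most $2k+1$. A nonzero invariant subspace contains a joint eigenvector for one such set $I$, and hence one for every translate of $I$. Eigenvectors for distinct sets are linearly independent. The translates of the nonempty set $I$ cover $\{1,\ldots,N\}$, so there are at least $N/(2k+1)$ of them.
\end{proof}

\begin{lemma}[Purity estimate]\label{lem:purity}
Let $u_1,\ldots,u_w$ be an orthonormal basis of a nonzero invariant subspace of $\Pol_k$, and put $\Omega(x)=w^{-1}\sum_au_a(x)u_a(x)^*$. Then
\[
\E\Tr\Omega(g)=1,\qquad\E\Tr\Omega(g)^2\le16^{k+2}/m_k.
\]
\end{lemma}

\begin{proof}
The first identity is immediate. For the second, let $I_d$ be the multiple Wiener integral of order $d$. It satisfies $\|I_d(f)\|_2\le\sqrt{d!}\,|f|$, with equality for symmetric tensors. Write
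\[
u_a=\sum_{d\le k}\frac{I_d(u_{a,d})}{\sqrt{d!}},\qquad u_{a,d}\in\C^N\otimes\operatorname{Sym}^d(\C^n),\qquad\sum_d|u_{a,d}|^2=1.
\]
For $l\le d$, regard $u_{a,d}$ as a matrix $U_{a,d,l}$ whose rows are indexed by $\C^N\otimes(\C^n)^{\otimes l}$ and whose columns are indexed by the remaining factors. Put
\[
R_{d,l}=\frac1w\sum_aU_{a,d,l}U_{a,d,l}^*.
\]
This matrix is positive and has trace at most one. It is a partial trace of $w^{-1}\sum_au_{a,d}u_{a,d}^*$, which commutes with $\pi\otimes\varrho^{\otimes d}$ because the subspace is invariant. So $R_{d,l}$ commutes with $\pi\otimes\varrho^{\otimes l}$. Its range lies in $\C^N\otimes\operatorname{Sym}^l(\C^n)$, which $I_l$ embeds equivariantly in $\Pol_k$. Every nonzero eigenvalue of $R_{d,l}$ therefore has multiplicity at least $m_k$, and is at most $1/m_k$. Consequently,
\begin{equation}\label{eq:contraction}
\frac1{w^2}\sum_{a,b}\|U_{a,d,l}^*U_{b,e,l}\|_{\HS}^2=\Tr(R_{d,l}R_{e,l})\le\frac1{m_k}.
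\end{equation}

The product formula for Wiener integrals \cite[Proposition~1.1.3]{Nua} reads
\[
u_a^*u_b=\sum_{d,e\le k}\ \sum_{l\le\min\{d,e\}}\frac{l!\binom dl\binom el}{\sqrt{d!\,e!}}\;I_{d+e-2l}\bigl(U_{a,d,l}^*U_{b,e,l}\bigr).
\]
Moreover,
\[
\frac{l!\binom dl\binom el}{\sqrt{d!\,e!}}\sqrt{(d+e-2l)!}=\Bigl[\binom dl\binom el\binom{d+e-2l}{d-l}\Bigr]^{1/2}\le2^{d+e-l}.
\]
Since $\Tr\Omega^2=w^{-2}\sum_{a,b}|u_a^*u_b|^2$, Minkowski's inequality and \eqref{eq:contraction} give
\[
\bigl(\E\Tr\Omega(g)^2\bigr)^{1/2}\le m_k^{-1/2}\sum_{d,e\le k}\sum_{l\ge0}2^{d+e-l}\le8\cdot4^k\,m_k^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
By covariance, the compression of $F$ to $\Pol_k$ commutes with the group, so its top eigenspace is invariant. Let $\Omega$ be associated with this eigenspace as in Lemma~\ref{lem:purity}. Then $\rho_k(F)=\E\Tr(F\Omega)$.

Let $q=p/(p-1)$, so that $0<q-1\le1$. Since $\E\Tr\Omega=1$, Jensen's inequality gives
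\[
\E\Tr\Omega^q=\E\Tr(\Omega\,\Omega^{q-1})\le(\E\Tr\Omega^2)^{q-1}.
\]
By H\"older's inequality,
\[
\rho_k(F)\le(\E\Tr|F|^p)^{1/p}(\E\Tr\Omega^q)^{1/q}\le\Bigl(\frac{16^{k+2}}{m_k}\,\E\Tr|F|^p\Bigr)^{1/p}.
\]
The same bound holds for $-F$. Each of $\lmax(\pm F(g))$ has standard deviation at most $v_F$, so
\[
\E\|F(g)\|_{\op}\le\max_\pm\E\lmax(\pm F(g))+2v_F.
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Call a sequence $H_N$ of covariant Hermitian Lipschitz functions \emph{admissible} if $\sigma_{H_N}$ is bounded and $v_{H_N}^2\log N\to0$. Suppose that $H_N$ is admissible, and that the empirical spectral measure of $H_N(g)$ converges weakly in probability to a measure supported in $[-b,b]$. We claim that
\begin{equation}\label{eq:claim}
\mathbb P\{\|H_N(g)\|_{\op}>b+\varepsilon\}\to0\qquad\text{for every }\varepsilon>0.
\end{equation}
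Choose a smooth $f:\R\to[0,1]$ that vanishes on $[-b,b]$ and equals one outside $(-b-\varepsilon,b+\varepsilon)$. By Remark~\ref{rem:calc}, $f(H_N)$ is admissible. Also $\E\tr f(H_N(g))^2\to0$. Theorem~\ref{thm:sym} with $p=2$ gives, for every fixed $k$,
\[
\limsup_{N\to\infty}\E\|f(H_N(g))\|_{\op}\le Ck^{-1/16}\sup_N\sigma_{f(H_N)}.
\]
Letting $k\to\infty$ proves \eqref{eq:claim}.

Convergence of moments to those of a compactly supported law implies weak convergence. So \eqref{eq:claim} applies to each $F_{N,a}$. With $b_0=1+\max_a\|\xi_a\|$, we get $\max_a\|X_a^N\|_{\op}\le b_0$ with probability tending to one.

Let $\chi$ be a smooth compactly supported real function with $\chi(t)=t$ on $[-b_0,b_0]$. Given $P$, put
\[
H_N=(P^*P)\bigl(\chi(F_{N,1}),\ldots,\chi(F_{N,r})\bigr).
\]
This sequence is admissible, by Remark~\ref{rem:calc}, the Leibniz rule and \eqref{eq:ideal}. With probability tending to one, $H_N(g)=(P^*P)(X^N)$. Hence \eqref{eq:claim} with $b=\|P(\xi)\|^2$ gives the upper bound on $\|P(X^N)\|_{\op}$. Since $\tau$ is faithful, $\|P(\xi)\|^2$ belongs to the support of the limiting spectral measure of $(P^*P)(X^N)$. This gives the lower bound.
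\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Identify the space of tuples supported on the edges with $\R^n$, using the Hilbert--Schmidt inner product. The law of $\sqrt{W/2}\,X^N$ has a log-concave density with respect to the standard Gaussian measure. By Caffarelli's contraction theorem \cite{Caf}, the optimal transport map $\Theta$ from the standard Gaussian measure to such a law is $1$-Lipschitz. Both measures are invariant under signs and automorphisms, and the optimal map is unique. So $\Theta$ commutes with this group, which is delocalizing by Lemma~\ref{lem:groups}(b).

Thus $X^N$ has the law of $(L_a(\Theta(g)))_a$, where $L_a(x)$ is $\sqrt{2/W}$ times the $a$th matrix in the tuple $x$. We have $v_{L_a}=\sqrt{2/W}$. The edge entries of $L_a(g)$ are independent with variance $1/W$, so $\sigma_{L_a}^2=\|\E L_a(g)^2\|_{\op}=1$. By the chain rule, precomposition with a $1$-Lipschitz map increases neither parameter. Hence Corollary~\ref{cor:strong} applies.
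\end{proof}

\section{Failure under weaker hypotheses}\label{sec:fail}

We close with four examples that mark the limits of the results. For a linear function $F(x)=\sum_ix_iA_i$, the identity $(u,Fu)=2\Rea\sum_i(A_iu,\partial_iu)$ gives
\begin{equation}\label{eq:crude}
\rho_k(F)\le2\sigma_F\sqrt k.
\end{equation}

\begin{example}[The logarithmic term is necessary]\label{ex:diag}
Let $F(x)=v\diag(x_1,\ldots,x_N)$. Then $\sigma_F=v_F=v$ and $\rho_k(F)\le2v\sqrt k$, whereas $\E\lmax(F(g))\sim v\sqrt{2\log N}$. This function is covariant for the signed permutations, as in Lemma~\ref{lem:groups}(b). For $v=\varepsilon/\sqrt{\log N}$, the matrix $F(g)$ converges in distribution to zero while its norm tends to $\sqrt2\,\varepsilon$. So Corollary~\ref{cor:strong} fails if $v^2\log N$ is only assumed to be bounded by a small constant.
\end{example}

\begin{example}[The degree must grow with the accuracy]
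For the normalized GUE, $\sigma_F=1$ and $v_F^2=1/N$. If $u\in\Pol_k$ has Hermite components $u_d$ and $\|u\|_2=1$, then Lemma~\ref{lem:create} gives
\[
(u,Fu)\le2\sqrt{1+k/N}\sum_{d<k}\|u_d\|_2\|u_{d+1}\|_2\le2\sqrt{1+k/N}\,\cos\frac{\pi}{k+2}.
\]
Since $\E\lmax(F(g))\to2$, the exponent $1/16$ in Theorem~\ref{thm:main} cannot be replaced by any number larger than $2$. We do not know its optimal value.
\end{example}

\begin{example}[The Hilbert--Schmidt norm is needed]
On $(\C^M)^{\otimes q}$, let $F(g)$ be $q^{-1/2}$ times the sum of $q$ independent normalized GUE matrices, one on each tensor factor. Then $\sigma_F=1$, and $F$ is $M^{-1/2}$-Lipschitz for the operator norm. For fixed $q$ and $M\to\infty$, we have $M^{-1}\log N\to0$ and $\E\lmax(F(g))\to2\sqrt q$. On the other hand, $\rho_1(F)\le2$ by \eqref{eq:crude}. Taking $q$ large shows that $v_F$ cannot be replaced in Theorem~\ref{thm:main} by the Lipschitz constant for the operator norm.
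\end{example}

\begin{example}[Irreducibility is not enough]
Let $w(x)$ be the projection of $x/\sqrt N$ onto the unit ball of $\R^N$, and let $F(x)=w(x)w(x)^*$. Then $\sigma_F\le2$ and $v_F\le2/\sqrt N$, and $F$ is covariant for the irreducible action of the orthogonal group. The matrix $F(g)$ has rank one and its norm tends to one, so it has an outlier. Here the polynomial $u(x)=x$ is fixed by the group, so $m_1=1$. Theorem~\ref{thm:main} still applies, and this $u$ detects the outlier already at degree one.
\end{example}

\end{document}
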